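\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{\Large\bf Stabilizer Amplitudes, Matrix Rank, and the Cost of the Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan and Regan tied the output probability of a stabilizer circuit to matrix rank over $\F_2$, on the promise that the probability is nonzero. We ask whether rank also yields the \emph{phase} of the amplitude $a$. Suppose the circuit has $n$ qubits and $s$ gates, of which $h$ are Hadamard gates. We compute $a^2$ classically, with bounded error and no promise, in time $O(s+n+h^2)$ plus $O(1)$ rank computations on matrices of order $O(h)$. This leaves one sign. A quantum algorithm that may call rank in superposition finds it within the same bounds. We also prove converse reductions.

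Classically, the sign is expensive in a model where the input is a nondegenerate quadratic form in $n$ variables and queries depend affinely on its coefficients. Deterministic algorithms must solve linear systems with $n^2/8\pm O(n)$ equations in total. Randomized algorithms that use uniquely solvable systems need $(1/8-o(1))n^2$ equations, whereas $2n+2$ suffice quantumly. Unrestricted classical reductions remain open. The lower bounds come from a balance theorem. In every affine space of quadratic forms of codimension at most $(1/8-\epsilon)n^2$, the nondegenerate forms of the two signs are equally numerous up to a factor $1\pm2^{-\Omega(n)}$. The constant $1/8$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $B$ over $\F_2$, and let $q(x)$ be the parity of the number of edges inside the vertex set $x$. The graph-state circuit of $G$ has all-zero amplitude $a(G)=2^{-n}\sum_x(-1)^{q(x)}$. Guan and Regan \cite{GR19} call $G$ \emph{net-zero}, \emph{net-positive} or \emph{net-negative} according to the sign of $a(G)$. Here is a test for the first of these properties:
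\begin{enumerate}
\item Pick $U$ uniformly among the zero-diagonal matrices with $U+U^\top=B$.
\item Compute the rank of $\begin{bmatrix}U&B\\B&0\end{bmatrix}$ over $\F_2$.
\item Report ``net-zero'' if the rank is odd.
\end{enumerate}
We will see that this report is never false, and that a net-zero graph triggers it with probability greater than $1/3$. When $B$ is invertible, a second procedure separates the other two cases:
\begin{enumerate}
\item Prepare a control qubit and an $n$-qubit register, all in the state $\ket{+}$.
\item If the control is $1$, apply $\ket{x}\mapsto(-1)^{q(x)}\ket{x}$ and then $\mathsf H^{\otimes n}$ to the register.
\item If the control is $1$, multiply $\ket{y}$ by $(-1)^{\rank M(y)}$, where $M(y)$ is the matrix above with one more row and column holding $y$.
\item Measure the control in the basis $\ket{+},\ket{-}$. The outcome is the sign of $a(G)$.
\end{enumerate}
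This procedure is exact and calls rank once, but it runs on a quantum computer.

The background is the near-equivalence proved in \cite{GR19}. Rank reduces in linear time to the probability $p=|a|^2$ of a stabilizer amplitude $a$, and $p$ reduces to rank on the promise that $p>0$. To decide that promise, and to find the phase of $a$, they factor and multiply matrices in time $O(n^\omega)$. Matrix multiplication is not known to reduce to rank in general, so a faster rank algorithm would not automatically speed up these steps. They leave open the cost of deciding the promise. We ask about the whole amplitude:
\begin{quote}
\emph{Is the phase of a stabilizer amplitude any harder than matrix rank?}
\end{quote}
The question matters beyond a single circuit, since simulators for Clifford+$\mathsf T$ circuits add up stabilizer terms and so need their phases \cite{BBC19}. All ranks below are over $\F_2$.

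\begin{theorem}[main]\label{thm:main}
Let $C$ be an $n$-qubit circuit of $s$ gates $\mathsf H,\mathsf S,\mathsf{CZ}$, of which $h$ are $\mathsf H$, and let $a=\langle z|C|x\rangle$ for standard-basis states $x,z$. Each of the following algorithms errs with probability at most $1/3$.
\begin{itemize}
\item[(a)] A classical randomized algorithm computes $a^2$, and hence $p=|a|^2$, in time $O(s+n+h^2)$ plus $O(1)$ calls to rank on matrices of order $O(h)$. No promise is needed.
\item[(b)] A quantum algorithm computes $a$ within the same bounds. It uses $O(h^2)$ quantum gates, and at most two of its calls are made in superposition.
\item[(c)] A classical randomized algorithm computes $n\times n$ rank with $O(\log n\log\log n)$ calls to either one of the following problems, on simple graphs with $O(n)$ vertices:
\begin{itemize}
\item decide whether $G$ is net-zero;
\item find the sign of $a(G)$, promised that the adjacency matrix is invertible.
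\end{itemize}
It spends $O(n^2)$ time per call.
\end{itemize}
\end{theorem}

So rank gives everything but one bit classically, and it gives that bit quantumly. We next ask whether the superposition can be avoided, in a black-box model.

The input is now a nondegenerate quadratic form $q$ on $\F_2^n$, and the goal is the sign of $\sum_x(-1)^{q(x)}$. Call a matrix \emph{affine} if its entries are affine functions of the coefficients of $q$. Examples are $B$, $M(y)$, and the $1\times1$ matrix $[q(x)]$ for fixed $x$. The algorithm learns about $q$ only through adaptive queries, and all other computation is free.
\begin{itemize}
\item A \emph{system query} is an affine system $M(q)x=b(q)$ together with a set $X$ of admissible vectors. The answer is an arbitrary solution in $X$, or ``none'' if there is no such solution. Its \emph{size} is its number of equations. It is \emph{determined} if it has exactly one solution in $X$ for every nondegenerate input on which it is asked.
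\item A \emph{rank query} returns $\rank M(q)$ for an affine matrix $M$. It has \emph{width} at most $\Delta$ if these ranks differ by at most $\Delta$ over all nondegenerate $q$.
\end{itemize}
The quantum procedure needs four determined queries of total size $2n+2$. Alternatively it needs two rank queries of width at most $1$, with at most $2n+1$ rows each.

\begin{theorem}\label{thm:lower}
In this model, with resources counted in the worst case, the following hold for classical algorithms and large even $n$.
\begin{itemize}
\item[(a)] For deterministic algorithms with system queries, total size $n^2/8\pm O(n)$ is necessary and sufficient.
\item[(b)] Fix $0<\epsilon<1/8$. A randomized algorithm with determined queries of total size at most $(1/8-\epsilon)n^2$ succeeds on a uniformly random nondegenerate form with probability at most $1/2+2^{8-\epsilon n}$.
\item[(c)] A randomized algorithm with success probability $2/3$, whose rank queries have $O(n)$ rows and width at most $\Delta\ge1$, makes $\Omega(n/\Delta^2)$ queries.
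\end{itemize}
\end{theorem}

Reading the entire input costs about $n^2/2$ equations, so in (a) and (b) a linear-system solver saves at most a constant factor. The theorem does not cover rank queries of unrestricted width, or reductions that process the input nonlinearly without first querying it. All three parts follow from one fact about quadratic forms. A form is \emph{positive} or \emph{negative} according to the sign of $\sum_x(-1)^{q(x)}$.

\begin{theorem}[balance]\label{thm:balance}
Let $d\ge1$, and let $W$ be an affine space of quadratic forms on $\F_2^n$ of codimension less than $\binom{d+1}{2}$. Let $N_+$ and $N_-$ count the positive and negative forms of rank $2m$ in $W$. Then
\[
|N_+-N_-|\le 2^{d+8-m}(N_++N_-).
\]
For $n=2m$ there is a space of codimension $\binom{m+1}{2}$ with $N_+>0=N_-$.
\end{theorem}

The error is relative, so the bound has force even when forms of rank $2m$ are rare in $W$.

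It is classical that the magnitude and sign of these sums are given by the rank and the Arf invariant \cite{Dic01,Arf41}; see \cite{CS09,CFWX26} for graph states. Work since \cite{GR19} has exploited sparsity \cite{dBH22}, planarity and treewidth \cite{GGKS24,PS25}. Gosset et al.\ \cite{GGKS24} also solve linear systems by graph-state simulation. Closest to our question, Pang and Solomonik \cite{PS25} reduce simulation, with phase, to a full LDL factorization. We know of no earlier reduction of either the zero test or the phase to a bounded number of ranks.

Reading off a Gauss sum as a phase after a Fourier transform is an idea of van Dam and Seroussi \cite{vDS02}. Our second procedure is the Forrelation circuit \cite{Aar10} applied to a bent function and its dual, a setting studied by Girish and Servedio \cite{GS25}. What we add is that one rank call evaluates the dual, and that degenerate forms can be handled too. Their classical lower bound is for truth-table queries to general bent functions and does not apply here. Large affine spaces consisting entirely of invertible matrices have been studied \cite{dSP13}, but we have not found Theorem~\ref{thm:balance} in that literature.

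Sections~\ref{sec:circuits} and~\ref{sec:forms} pass from circuits to forms and set up the block matrices. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:balance} proves Theorems~\ref{thm:balance} and~\ref{thm:lower}. Section~\ref{sec:conclusions} discusses what remains.

\section{Stabilizer Circuits and Gauss Sums}\label{sec:circuits}

The sum over paths assigns a Boolean variable to the wire leaving each Hadamard gate. An $\mathsf S$ gate on a wire carrying $u$ contributes the factor $i^u$. A $\mathsf{CZ}$ gate on wires $u,v$ contributes $i^{2uv}$, and a Hadamard gate from $u$ to $v$ contributes $i^{2uv}/\sqrt2$. Substituting the input and output values gives the following.

\begin{lemma}[\cite{RCG18}; see {\cite[Section~2]{GR19}}]\label{lem:paths}
In time $O(s+n+h^2)$ one can either determine that $a=0$, or find $k\in\Z_4$ and a symmetric matrix $A$ over $\Z_4$ of order at most $h$ such that
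\[
a=i^k\,2^{-h/2}\sum_{y}i^{\,y^\top Ay},
\]
where $y$ ranges over $0$-$1$ vectors.
\end{lemma}

From here on $n$ usually denotes a number of variables. A \emph{quadratic form} on $V=\F_2^n$ is a function $q(x)=\sum_{j\le k}q_{jk}x_jx_k$. These functions make up a vector space of dimension $\binom{n+1}{2}$, which includes the linear forms because $x_j^2=x_j$. The \emph{Gauss sum} of $q$ is
\[
Z(q)=\sum_{x\in V}(-1)^{q(x)}.
\]
Simple graphs correspond to the forms with all $q_{jj}=0$, and then $a(G)=2^{-n}Z(q)$.

A sum over $\Z_4$ splits into two sums over $\F_2$, as in \cite{BBC19}. The short proof is in the appendix.

\begin{lemma}\label{lem:split}
Given a symmetric $n\times n$ matrix $A$ over $\Z_4$, one can find in time $O(n^2)$ a quadratic form $q$ and a linear form $\delta$ on $\F_2^n$ such that
\[
\sum_y i^{\,y^\top Ay}=\frac{1+i}{2}\,Z(q)+\frac{1-i}{2}\,Z(q+\delta).
\]
\end{lemma}

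\section{Quadratic Forms and Block Matrices Over $\F_2$}\label{sec:forms}

The \emph{polar form} of $q$ is $B(x,y)=q(x+y)+q(x)+q(y)$. It is bilinear and alternating, and we also write $B$ for its matrix. Its kernel $K$ is the \emph{radical} of $q$, and its rank $r$ is the \emph{rank} of $q$. The form is \emph{nondegenerate} if $K=0$. When $Z(q)\ne0$ we write $\sigma(q)=\pm1$ for its sign.

A subspace $R$ is \emph{totally singular} if $q$ vanishes on it, in which case $R\subseteq R^\perp$. Part (e) of the next lemma is Dickson's classification \cite{Dic01}. The other parts are also standard and are proved in the appendix.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The form $q$ is linear on $K$. If $q|_K\neq0$ then $Z(q)=0$, and otherwise $Z(q)=\pm2^{n-r/2}$.
\item[(b)] $Z(q+B(v,\cdot))=(-1)^{q(v)}Z(q)$ for every $v\in V$.
\item[(c)] If $q$ is nondegenerate and $R$ is totally singular, then $q$ induces a nondegenerate form $\bar q$ on $R^\perp/R$, and $Z(q)=|R|\,Z(\bar q)$.
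\item[(d)] If $q$ is nondegenerate and $n=2m$, then among the forms $q+\ell$ with $\ell$ linear, the positive and negative ones are in the ratio $(2^m+1):(2^m-1)$.
\item[(e)] Nondegenerate forms in $2m$ variables with the same sign are equivalent under a change of basis. Each has a totally singular subspace of dimension $m-1$.
\end{itemize}
\end{lemma}

A matrix $U$ \emph{represents} $q$ if $q(x)=x^\top Ux$ for all $x$. Then $U+U^\top=B$, and the representing matrices form a coset of the space of alternating matrices. The next lemma uses a standard block-rank identity to restrict $U$ to the radical without ever computing the radical.

\begin{lemma}\label{lem:parity}
Let $U$ be uniformly random among the matrices that represent $q$. If $Z(q)\ne0$, then the rank of $\begin{bmatrix}U&B\\B&0\end{bmatrix}$ is even. If $Z(q)=0$, then it is odd with probability greater than $1/3$.
\end{lemma}

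\begin{proof}
Choose a basis of $V$ that ends with a basis of $K$. Then $B=\operatorname{diag}(B_1,0)$ with $B_1$ invertible. Row and column operations with the two copies of $B_1$ clear all of $U$ except its block $S$ on $K\times K$. So the rank in question is $2r+\rank S$.

The matrix $S$ is symmetric, because $U+U^\top$ vanishes on $K\times K$. Its diagonal lists the values of $q$ on the basis of $K$. Its entries above the diagonal are independent and uniform, because a uniform alternating form on $V$ restricts to a uniform alternating form on $K$.

If $Z(q)\neq0$, then $S$ is alternating and has even rank. If $Z(q)=0$, take a basis $e_0,\dots,e_j$ of $K$ on which $q$ has the values $1,0,\dots,0$. Then
\[
S=\begin{bmatrix}1&y^\top\\y&Y\end{bmatrix},
\]
where the vector $y$ and the alternating matrix $Y$ are independent and uniform. Suppose that $y=Yz$ for some $z$. Replacing $e_0$ by $e_0+\sum_i z_ie_i$ turns $S$ into $\operatorname{diag}(1,Y)$, which has odd rank. By convexity,
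\[
\Pr[y\in\operatorname{im}Y]=\E\frac1{|\ker Y|}\ge\frac1{\E|\ker Y|}.
\]
For $z\ne0$ the vector $Yz$ is uniform in the hyperplane orthogonal to $z$. Hence $\E|\ker Y|=1+(2^j-1)2^{1-j}<3$.
\end{proof}

For example, the triangle has $r=2$ and $K=\{000,111\}$, with $q(111)=1$. Thus $S=[1]$, and every choice of $U$ gives rank $5$. This recovers the fact from \cite{GR19} that the triangle is net-zero.

When $q$ is nondegenerate, its \emph{dual} is $q^*(y)=q(B^{-1}y)$. The dual can be evaluated by a single rank.

\begin{lemma}\label{lem:dual}
If $q$ is nondegenerate and $U$ represents it, then
\[
M(y)=\begin{bmatrix}U&B&0\\B&0&y\\0&y^\top&0\end{bmatrix}
\]
has rank $2n+q^*(y)$, where $q^*(y)$ is read as the integer $0$ or $1$.
\end{lemma}

\begin{proof}
The leading $2n\times2n$ block has inverse $\begin{bmatrix}0&B^{-1}\\B^{-1}&B^{-1}UB^{-1}\end{bmatrix}$. Its Schur complement is therefore $y^\top B^{-1}UB^{-1}y=q^*(y)$.
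\end{proof}

To use this on a degenerate form we must remove the radical. Passing to a complementary subspace explicitly would take a matrix product, so we add variables instead.

\begin{lemma}\label{lem:radical}
Suppose $Z(q)\ne0$ and let $c=\dim K$. For a $c\times n$ matrix $T$, define $q_T(x,t)=q(x)+t^\top Tx$ on $\F_2^{n+c}$. If $q_T$ is nondegenerate, then $Z(q_T)=Z(q)$. For uniformly random $T$, it is nondegenerate with probability greater than $1/4$.
\end{lemma}

\begin{proof}
If $x\in K\cap\ker T$, then $(x,0)$ is in the radical of $q_T$. So nondegeneracy requires $T$ to be injective on $K$.

Conversely, suppose $T$ is injective on $K$, which has probability $\prod_{i=1}^c(1-2^{-i})>1/4$. Then $V=K\oplus\ker T$. Summing over $t$ gives $Z(q_T)=2^cZ(q|_{\ker T})$. This equals $Z(q)$, because $q$ is constant on the cosets of $K$. Its absolute value is $2^{n-r/2}=2^{(n+c)/2}$, so $q_T$ is nondegenerate by Lemma~\ref{lem:basic}(a).
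\end{proof}

\section{Main Results}\label{sec:main}

By Lemmas~\ref{lem:paths} and~\ref{lem:split} we may assume that
\begin{equation}\label{eq:amp}
a=i^k\,2^{-h/2}\left(\frac{1+i}{2}Z_0+\frac{1-i}{2}Z_1\right),\qquad Z_0=Z(q),\quad Z_1=Z(q+\delta),
\end{equation}
where $q$ has at most $h$ variables.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For any form, the square of the Gauss sum is determined by $r$ and by whether the sum vanishes. One call gives $r$. By Lemma~\ref{lem:parity}, $j$ more calls decide vanishing with error at most $(2/3)^j$.

Apply this to $q$, to $q+\delta$, and to the form $q'(x,t)=q(x)+t\,\delta(x)$ with one new variable $t$. Since $Z(q')=Z_0+Z_1$, we obtain
\[
Z_0Z_1=\tfrac12\left(Z(q')^2-Z_0^2-Z_1^2\right).
\]
Squaring (\ref{eq:amp}) now expresses $a^2$ in known quantities:
\[
a^2=(-1)^k\,2^{-h}\left(\tfrac i2(Z_0^2-Z_1^2)+Z_0Z_1\right).
\]
With $j=6$ the total error is below $1/3$. Each matrix is written down in time $O(h^2)$.
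\end{proof}

For part (b), a call in superposition means a gate that adds the binary digits of $\rank M$, bitwise modulo $2$, into an output register.

\begin{theorem}\label{thm:quantum}
The sign of a nondegenerate form $q$ in $n$ variables is computed without error by a quantum circuit with $O(n^2)$ gates and one call to rank on a matrix of order $2n+1$.
\end{theorem}

\begin{proof}
Write $D_f$ for the operator $\ket x\mapsto(-1)^{f(x)}\ket x$. By Lemma~\ref{lem:basic}(b) with $v=B^{-1}y$, the coefficient of $\ket y$ in $\mathsf H^{\otimes n}D_q\ket+^{\otimes n}$ is
\[
2^{-n}\sum_x(-1)^{q(x)+y^\top x}=\sigma(q)\,2^{-n/2}(-1)^{q^*(y)}.
\]
Therefore
\begin{equation}\label{eq:eigen}
D_{q^*}\,\mathsf H^{\otimes n}D_q\ket+^{\otimes n}=\sigma(q)\ket+^{\otimes n}.
\end{equation}
If we apply this operator controlled on a qubit in the state $\ket+$, that qubit ends in $\ket+$ when $\sigma(q)=1$ and in $\ket-$ when $\sigma(q)=-1$.

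The controlled $D_q$ and $\mathsf H^{\otimes n}$ take $O(n^2)$ gates. For the controlled $D_{q^*}$, let $c$ be the control bit and write $M(cy)$ into a work register. Call rank with the lowest output qubit in the state $\ket-$ and the others in $\ket+$, and then erase the work register. By Lemma~\ref{lem:dual} this applies the phase $(-1)^{q^*(cy)}$, which is trivial when $c=0$.
\end{proof}

In the query model of Section~\ref{sec:intro}, $D_q$ is one query to $[q(x)]$. The operator $D_{q^*}$ is one query to $\rank M(y)$. It can also be carried out by solving $Bx=y$, querying $q(x)$, and solving again to erase $x$. This gives the query counts stated there.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By (\ref{eq:amp}) it is enough to compute $Z_0$ and $Z_1$, and we treat them alike. Find $r$ and $Z(q)^2$ as in part (a). If $Z(q)\neq0$, draw random matrices $T$ as in Lemma~\ref{lem:radical}, testing each $q_T$ for nondegeneracy with one call. A constant number of draws makes the failure probability as small as we wish. Theorem~\ref{thm:quantum} then gives $\sigma(q_T)=\sigma(q)$, and $q_T$ has at most $2h$ variables.
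\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
First we note that any form can be turned into a simple graph. Replace each linear term $x_j$ by a triangle $x_ju+x_jv+uv$ on two new variables. Since $\sum_{u,v}(-1)^{x_ju+x_jv+uv}=2(-1)^{x_j}$, this doubles the Gauss sum. By Lemma~\ref{lem:basic}(a) it also preserves nondegeneracy.

Next we test a $k\times k$ matrix $N$ for singularity. For vectors $b,u$ put
\[
g(y,t)=y^\top Nt+y^\top b+u^\top t,\qquad\text{so that}\qquad Z(g)=2^k\sum_{t:\,Nt=b}(-1)^{u^\top t}.
\]
With a net-zero oracle, take $u=0$ and $b$ random. Then $Z(g)$ is never zero if $N$ is invertible, and it is zero with probability at least $1/2$ otherwise.

With a sign oracle, take $x$ and $u$ random and set $b=Nx$. If $N$ is invertible, then $g$ is nondegenerate and has sign $(-1)^{u^\top x}$. If $N$ is singular, then with probability at least $1/2$ the vector $u$ is not orthogonal to $\ker N$. Given such a $u$ and given $b$, the bit $u^\top x$ is uniform. So however the oracle behaves outside its promise, its answer differs from $(-1)^{u^\top x}$ with probability at least $1/4$.

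Finally, let $A$ be $n\times n$, and border it with $j\le n$ uniformly random rows and columns. If $n-\rank A>j$, the first $n$ rows of the result are dependent. Otherwise they are independent with probability greater than $1/4$. In that event the last $j$ rows complete them to a basis with probability greater than $1/4$. Thus $O(1)$ calls decide with bounded error whether $n-\rank A\le j$. Binary search on $j$, with each comparison repeated $O(\log\log n)$ times, finds the rank.
\end{proof}

Define the \emph{exponent} of a problem as the infimum of the $\alpha\ge2$ for which it can be solved with bounded error at cost $O(n^\alpha)$. Classically the cost is time on a RAM. Quantumly it is the size of a uniform circuit, so that any algorithm can be run in superposition.

\begin{corollary}\label{cor:exponent}
The following problems have the same classical exponent:
\begin{enumerate}
\item the rank of an $n\times n$ matrix;
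\item recognizing net-zero graphs on $n$ vertices;
\item the probability $p$, for $n$-qubit stabilizer circuits with $O(n^2)$ gates and $O(n)$ Hadamard gates.
\end{enumerate}
They also have the same quantum exponent, which is shared by two more problems:
\begin{enumerate}
\setcounter{enumi}{3}
\item the exact amplitude $a$ of such a circuit;
\item counting the zeros of a quadratic polynomial in $n$ variables over $\F_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Problem 2 is a special case of each of problems 3--5, since a form $q$ has $2^{n-1}+Z(q)/2$ zeros. Theorem~\ref{thm:main}(c) reduces problem 1 to problem 2. Parts (a) and (b), with their proofs, reduce the others to problem 1.

A bounded-error subroutine is made reliable by majority vote, and it is made callable in superposition by uncomputing \cite{BBBV97}. The classical steps of our reductions are copying, padding, counting and sorting. Circuits perform these with polylogarithmic overhead.
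\end{proof}

\section{Balance of Signs and Classical Lower Bounds}\label{sec:balance}

To prove Theorem~\ref{thm:balance} we mark a large totally singular subspace of $q$, which by Lemma~\ref{lem:basic}(c) concentrates the sign in four dimensions. We then show that, for almost every marking, one can move inside $W$ so as to add an arbitrary linear form to this four-dimensional piece. The hypothesis on the codimension enters through the following lemma. Sharper versions are known \cite{KS05,BHL12}, and the appendix has a short proof of this one.

\begin{lemma}\label{lem:zeros}
Let $E$ be a linear space of quadratic forms on a finite $\F_2$-vector space, of codimension less than $\binom{d+1}{2}$ in the space of all such forms. Then the members of $E$ have fewer than $2^{d+2}$ nonzero common zeros.
\end{lemma}

Call a form $w$ \emph{$R$-periodic} if $w(x+v)=w(x)$ for all $x\in V$ and $v\in R$. The $R$-periodic forms are exactly the pullbacks of forms on $V/R$. Such a form vanishes on $R$, and its polar form vanishes on $R\times V$.

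\begin{proof}[Proof of Theorem~\ref{thm:balance}]
A form with radical $K$ and nonzero Gauss sum is the pullback of a nondegenerate form on $V/K$ with the same sign. The forms on $V/K$ whose pullbacks lie in $W$ make up either the empty set or an affine space of codimension at most that of $W$. By summing over $K$, we may assume that $n=2m$. We may also assume $m>d+8$, since otherwise the bound is trivial. Let $W_0$ be the linear space parallel to $W$.

A \emph{marked form} is a pair $(q,R)$, where $q\in W$ is nondegenerate and $R$ is a totally singular subspace for $q$ of dimension $m-2$. Put $P=R^\perp$. The induced form $\bar q$ on the four-dimensional space $P/R$ has the same sign as $q$. Define
\[
\Gamma(R,P)=\{\,w\in W_0:\ w\text{ is $R$-periodic and }w|_P\text{ is linear}\,\}.
\]
Each $w$ in this group induces a linear form on $P/R$. Call the marked form \emph{free} if all $16$ linear forms on $P/R$ arise in this way. This property depends only on $R$ and $P$. Let $F_+$ and $F_-$ count the free marked forms of each sign.

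\medskip\noindent\emph{Step 1: $3F_+=5F_-$.}
Let $(q,R)$ be a marked form and let $w\in\Gamma(R,P)$. The form $q+w$ lies in $W$ and vanishes on $R$. Its polar form agrees with $B$ on $R\times V$ and on $P\times P$. In particular, $R$ still has orthogonal space $P$.

We check that $q+w$ is nondegenerate. A vector $x$ in its radical is orthogonal to $R$, so $x\in P$. Then $B(x,P)=0$, so $x\in R$. Then $B(x,V)=0$, so $x=0$.

Hence the forms marked by a given $R$ and having a given $P$ make up a union of cosets of $\Gamma(R,P)$. In the free case, as we run through one coset, the induced form runs equally often through the $16$ forms $\bar q+\ell$. By Lemma~\ref{lem:basic}(d), ten of these are positive and six are negative.

\medskip\noindent\emph{Step 2: for each nondegenerate $q\in W$, the fraction of its markings that are not free is at most $\eta=9\cdot2^{d+4-m}$.}
A \emph{flag} is a pair $R\subset R'$ of totally singular subspaces for $q$, of dimensions $m-2$ and $m-1$. Fix $R'$ and put $P'=R'^\perp$. Let $E$ consist of the $P'$-periodic members of $W_0$, viewed as forms on $V/P'$. Its codimension there is less than $\binom{d+1}{2}$, and it does not depend on $R$.

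For each hyperplane $R$ of $R'$, the subspace $P/P'$ of $V/P'$ has one nonzero vector $v$. Since $B$ pairs $R'$ perfectly with $V/P'$, the map $R\mapsto v$ is a bijection onto the $2^{m-1}-1$ nonzero vectors of $V/P'$. Call the flag \emph{bad} if $v$ is a common zero of $E$. By Lemma~\ref{lem:zeros}, the fraction of bad flags with this $R'$, and hence among all flags, is at most
\[
\frac{2^{d+2}}{2^{m-1}-1}\le2^{d+4-m}.
\]

Suppose the flag is not bad, and take $w\in E$ with $w(v)=1$. This form is $R$-periodic because $R\subseteq P'$. It equals $0$ on $P'$ and $1$ on $P\setminus P'$. So $w\in\Gamma(R,P)$, and $w$ induces the linear form $B(u,\cdot)$ on $P/R$, where $u$ is the nonzero vector of $R'/R$.

Now fix $R$ instead. The flags that extend it correspond to the nonzero $u\in P/R$ with $\bar q(u)=0$. These vectors span $P/R$. Indeed, if $\bar q$ is positive there are nine of them, too many for a hyperplane. If $\bar q$ is negative there are five. In that case $\bar q$ is equivalent to $\sum_{1\le j<k\le4}x_jx_k$, whose Gauss sum is $-4$ and which vanishes on a basis.

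It follows that $(q,R)$ is free unless one of the flags extending $R$ is bad. The number of flags is at most nine times the number of markings, which proves the step.

\medskip\noindent\emph{Step 3: counting.}
By Lemma~\ref{lem:basic}(e), the number of markings of a nondegenerate form depends only on its sign. Call these numbers $t_+,t_->0$. Step 2 gives
\[
(1-\eta)\,t_\pm N_\pm\le F_\pm\le t_\pm N_\pm.
\]
To compare $t_+$ with $t_-$, apply Step 1 to the space of all forms. There every marking is free. By Lemma~\ref{lem:basic}(d), the positive nondegenerate forms outnumber the negative ones by the factor $\rho=(2^m+1)/(2^m-1)$. So $3\rho t_+=5t_-$.

Combining this with $3F_+=5F_-$ for $W$ yields
\[
(1-\eta)N_+\le\rho N_-\qquad\text{and}\qquad(1-\eta)\rho N_-\le N_+.
\]
Thus $N_--N_+\le\eta N_-$ and $N_+-N_-\le(\eta+2^{1-m})N_+$. Since $\eta+2^{1-m}\le146\cdot2^{d-m}$, the bound follows.

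\medskip
For the last claim of the theorem, take the forms on $\F_2^{2m}$ that vanish on a fixed $m$-dimensional subspace. This space has codimension $\binom{m+1}{2}$ and contains a form equivalent to $\sum_jx_jx_{m+j}$. By Lemma~\ref{lem:basic}(c), each nondegenerate member has Gauss sum $2^m$.
\end{proof}

For $n=2m$ and fixed $0<\epsilon<1/8$, put $d=\lceil(1-2\epsilon)m\rceil$. For large $n$ we then have
\begin{equation}\label{eq:eps}
(1/8-\epsilon)n^2+n<\binom{d+1}{2}\qquad\text{and}\qquad2^{d+8-m}\le2^{9-\epsilon n}.
\end{equation}
Simple graphs have codimension $n$ among all forms, so we obtain a purely graph-theoretic statement.

\begin{corollary}\label{cor:graphs}
Fix $0<\epsilon<1/8$ and let $n$ be large and even. Prescribe up to $(1/8-\epsilon)n^2$ pairs of vertices arbitrarily as edges or non-edges. Among the completions whose adjacency matrix is invertible over $\F_2$, the numbers of net-positive and net-negative graphs differ by at most a $2^{9-\epsilon n}$ fraction of their sum.
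\end{corollary}

By contrast, prescribing an independent set of size $n/2$ fixes fewer than $n^2/8$ pairs and makes every such completion net-positive.

We turn to the query bounds. The adversary in part (a) is the usual one against $\mathsf{NP}$ queries, as in \cite{IW10}. Throughout, $n=2m$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The adversary maintains an affine space $W$ that contains a nondegenerate form, such that all answers so far are valid for every nondegenerate form in $W$. Initially $W$ is the space of all forms.

If some nondegenerate member of $W$ has a solution $x\in X$ to the current query, the adversary answers $x$ and restricts $W$ by the equations $M(q)x=b(q)$. These equations are affine in $q$, so the codimension grows by at most the size of the query. Otherwise the adversary answers ``none'' and leaves $W$ unchanged.

Suppose the total size is less than $\binom{m-8}{2}$. Theorem~\ref{thm:balance} with $d=m-9$ shows that the final $W$ contains nondegenerate forms of both signs. The algorithm is wrong on one of them.

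For the upper bound, find vectors $v_1,\dots,v_m$ in turn. To get $v_j$, ask for a vector outside the span of the earlier ones that satisfies the $j-1$ equations $B(v_i,x)=0$, $i<j$. Such a vector exists because $n-(j-1)>j-1$. The form $q$ is linear on the span $L$ of these vectors.

Next solve the $m$ equations $B(v_j,v)=q(v_j)$ for $v$, and query $q(v)$. The form $q+B(v,\cdot)$ vanishes on $L$, so it is positive by Lemma~\ref{lem:basic}(c). By Lemma~\ref{lem:basic}(b), $\sigma(q)=(-1)^{q(v)}$. The total size is $\binom{m+1}{2}+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix the random choices, which leaves a decision tree. When a nondegenerate input reaches a determined query, the answer is a given $x\in X$ if and only if $M(q)x=b(q)$. By induction on the depth, the nondegenerate inputs reaching a leaf are exactly the nondegenerate members of an affine space. Its codimension is at most the total size of the queries.

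By Theorem~\ref{thm:balance} and (\ref{eq:eps}), the output at that leaf is correct on at most a fraction $1/2+2^{8-\epsilon n}$ of these inputs. Average over the leaves and the random choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose there are at most $k$ queries, each with at most $\kappa n$ rows. Expectations below are over a uniformly random nondegenerate $q$. Fix the random choices so that the output $f(q)=\pm1$ satisfies $\E[\sigma f]\ge1/3$.

Put $d=\lfloor m/2\rfloor$ and $\beta=2^{d+8-m}$. If $\Delta k\kappa n\ge\binom{d+1}{2}$, then $k=\Omega(n/\Delta)$ and we are done. So assume the opposite inequality.

Consider a leaf, reached through queries $M_1,M_2,\dots$. Let $r_j$ be the least rank of $M_j$ on nondegenerate inputs, and put $z_j(q)=2^{r_j-\rank M_j(q)}$. On those inputs $z_j$ lies in $\{1,\frac12,\dots,2^{-\Delta}\}$.

Take integers $0\le e_j\le\Delta$, and let the $X_j$ be independent uniformly random matrices with $e_j$ columns. Then
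\[
\prod_jz_j(q)^{e_j}=2^{\sum_je_jr_j}\,\Pr_X\big[M_j(q)X_j=0\text{ for all }j\big].
\]
For fixed $X_j$, the event on the right defines either the empty set or an affine space of codimension at most $\Delta k\kappa n$. So the monomial on the left is a nonnegative combination of indicators of spaces to which Theorem~\ref{thm:balance} applies. This gives
\begin{equation}\label{eq:monomial}
\Big|\E\Big[\sigma\prod_jz_j^{e_j}\Big]\Big|\le\beta\,\E\Big[\prod_jz_j^{e_j}\Big]\le\beta.
\end{equation}

By Lagrange interpolation, the indicator of a given answer to $M_j$ is a polynomial of degree at most $\Delta$ in $z_j$. The nodes lie in $[0,1]$ and are at least $2^{-\Delta}$ apart. Hence the absolute values of its coefficients sum to at most $2^{\Delta(\Delta+1)}$.

The indicator of the leaf is a product of at most $k$ such polynomials, and there are at most $(\Delta+1)^k\le2^{\Delta k}$ leaves. By (\ref{eq:monomial}),
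\[
1/3\le\E[\sigma f]\le2^{k\Delta(\Delta+2)}\beta.
\]
Therefore $k\Delta(\Delta+2)\ge m/2-10$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For bounded-error algorithms, the promise in the equivalence of \cite{GR19} can be dropped. Their route to dropping it was a hypothetical $O(n^2)$-time recognizer for net-zero graphs. Theorem~\ref{thm:main}(c) shows that such a recognizer would already put rank in randomized time $n^{2+o(1)}$. With the phase included, Corollary~\ref{cor:exponent} can be read as follows.

\begin{center}
\fbox{\begin{minipage}{5.3in}\centering
For stabilizer circuits with $O(n^2)$ gates and $O(n)$ Hadamard gates, an exact amplitude costs the same as $n\times n$ rank on a quantum computer, up to polylogarithmic factors. Its square costs the same as rank on a classical randomized one.
\end{minipage}}
\end{center}

We have not settled whether the sign reduces to rank classically by some method outside Theorem~\ref{thm:lower}. Within the affine model, the first open case is a single rank query with $O(n)$ rows and width $\Omega(\sqrt n)$, where the interpolation in part (c) loses too much. We also do not know how to derandomize Lemma~\ref{lem:parity} with $O(1)$ calls.

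One special case needs no oracle at all. Suppose $B^{-1}$ is supplied along with a nondegenerate $q$. Then $D_{q^*}$ can be built directly by computing $B^{-1}y$, applying $D_q$, and uncomputing. By (\ref{eq:eigen}), the sign is found exactly with $O(n^2)$ quantum gates, which is linear in the input size. We know no classical bound for this problem better than $O(n^\omega)$. A faster classical algorithm, or evidence against one, would tell us whether a quantum computer has a real advantage in simulating stabilizer circuits, the standard example of circuits that are classically easy.

\begin{thebibliography}{CFWX26}

\bibitem[Aar10]{Aar10} S.~Aaronson. BQP and the polynomial hierarchy. In \emph{Proc.\ 42nd STOC}, 2010.

\bibitem[Arf41]{Arf41} C.~Arf. Untersuchungen \"uber quadratische Formen in K\"orpern der Charakteristik 2. \emph{J.\ Reine Angew.\ Math.} 183, 1941.

\bibitem[BBBV97]{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.} 26, 1997.

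\bibitem[BBC$^+$19]{BBC19} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum} 3, 2019.

\bibitem[BHL12]{BHL12} I.~Ben-Eliezer, R.~Hod, and S.~Lovett. Random low-degree polynomials are hard to approximate. \emph{Comput.\ Complexity} 21, 2012.

\bibitem[CFWX26]{CFWX26} B.~Czech, Y.~Feng, X.~Wu, and M.~Xie. Fun with graph states: nonlocal Bell pairs and the Arf invariant. arXiv:2606.06582, 2026.

\bibitem[CS09]{CS09} A.~Cosentino and S.~Severini. Weight of quadratic forms and graph states. arXiv:0906.2488, 2009.

\bibitem[dBH22]{dBH22} N.~de Beaudrap and S.~Herbert. Fast stabiliser simulation with quadratic form expansions. \emph{Quantum} 6, 2022.

\bibitem[Dic01]{Dic01} L.~E. Dickson. \emph{Linear Groups, with an Exposition of the Galois Field Theory}. Teubner, 1901.

\bibitem[dSP13]{dSP13} C.~de Seguins Pazzis. Large affine spaces of non-singular matrices. \emph{Trans.\ Amer.\ Math.\ Soc.} 365, 2013.

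\bibitem[GGKS24]{GGKS24} D.~Gosset, D.~Grier, A.~Kerzner, and L.~Schaeffer. Fast simulation of planar Clifford circuits. \emph{Quantum} 8, 2024.

\bibitem[GR19]{GR19} C.~Guan and K.~W. Regan. Stabilizer circuits, quadratic forms, and computing matrix rank. arXiv:1904.00101, 2019.

\bibitem[GS25]{GS25} U.~Girish and R.~A. Servedio. Forrelation is extremally hard. arXiv:2508.02514, 2025.

\bibitem[IW10]{IW10} R.~Impagliazzo and R.~Williams. Communication complexity with synchronized clocks. In \emph{Proc.\ 25th CCC}, 2010.

\bibitem[KS05]{KS05} P.~Keevash and B.~Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. \emph{SIAM J.\ Discrete Math.} 18, 2005.

\bibitem[PS25]{PS25} Y.~Pang and E.~Solomonik. Simulating Clifford circuits with Gaussian elimination. arXiv:2511.06127, 2025.

\bibitem[RCG18]{RCG18} K.~W. Regan, A.~Chakrabarti, and C.~Guan. Algebraic and logical emulations of quantum circuits. \emph{Transactions on Computational Science} XXXI, 2018.

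\bibitem[vDS02]{vDS02} W.~van Dam and G.~Seroussi. Efficient quantum algorithms for estimating Gauss sums. arXiv:quant-ph/0207131, 2002.

\end{thebibliography}

\appendix
\section{Appendix: Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $A_{jj}=\delta_j+2\gamma_j$ with $\delta_j,\gamma_j\in\{0,1\}$. Over $\F_2$, define
\[
\delta(y)=\sum_j\delta_jy_j,\qquad q(y)=\sum_j\gamma_jy_j+\sum_{j<k}(A_{jk}+\delta_j\delta_k)\,y_jy_k.
\]
Every integer $t\ge0$ satisfies $t\equiv(t\bmod2)+2\binom t2\pmod4$. Apply this to the integer sum $t=\sum_j\delta_jy_j$, for which $\binom t2=\sum_{j<k}\delta_j\delta_ky_jy_k$. We get
\[
y^\top Ay\equiv\delta(y)+2q(y)\pmod4,
\]
with $\delta(y)$ read as $0$ or $1$. Finally, $i^b=\frac{1+i}2+\frac{1-i}2(-1)^b$ for $b\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}(a)--(d)]
(a) The form $q$ is additive on $K$ because $B$ vanishes there. Also,
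\[
Z(q)^2=\sum_{x,y}(-1)^{q(x)+q(x+y)}=\sum_y(-1)^{q(y)}\sum_x(-1)^{B(x,y)}=2^n\sum_{y\in K}(-1)^{q(y)}.
\]
The last sum is $2^{n-r}$ if $q|_K=0$, and it is $0$ otherwise.

(b) Use $q(x)+B(v,x)=q(x+v)+q(v)$ and sum over $x$.

(c) For $v\in R$ we have $q(x+v)=q(x)+B(x,v)$. So $q$ is constant on the cosets of $R$ in $R^\perp$, and $\bar q$ is nondegenerate because $R^{\perp\perp}=R$. For $x\notin R^\perp$, the terms of $Z(q)$ on the coset $x+R$ cancel.

(d) There are $2^{2m}$ forms $q+\ell$, each with Gauss sum $\pm2^m$. Their Gauss sums add up to $2^{2m}$, since only $x=0$ survives the sum over $\ell$. So $(2^{2m}+2^m)/2$ of them are positive and $(2^{2m}-2^m)/2$ are negative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Suppose the set $X$ of nonzero common zeros has at least $2^{d+2}$ elements. Let $\pi$ be a uniformly random linear map from the ambient space to $\F_2^d$. The values $\pi(x)$ for $x\in X$ are uniform and pairwise independent.

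For each $y\in\F_2^d$, the number of $x\in X$ with $\pi(x)=y$ therefore has mean $\mu\ge4$ and variance less than $\mu$. By Chebyshev's inequality, it is zero with probability less than $1/4$. So we can fix $\pi$ such that $\pi(X)$ misses less than a quarter of $\F_2^d$.

A nonzero quadratic form $g$ on $\F_2^d$ has $|Z(g)|\le2^{d-1}$ by Lemma~\ref{lem:basic}(a). It thus takes the value $1$ on at least a quarter of the points. Hence $g\circ\pi$ does not vanish on all of $X$, and so it is not in $E$.

The linear map $g\mapsto g\circ\pi$ is therefore injective modulo $E$. Its domain has dimension $\binom{d+1}{2}$, which contradicts the bound on the codimension of $E$.
\end{proof}

\end{document}
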